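# SHARP MINTY TYPE CONDITIONS FOR MONOTONE TRAJECTORIES OF DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Crespi and Rocca [10] proved that the distance from a solution of the strong Minty variational inequality never increases along the trajectories of the associated projected differential inclusion. Their converse yields only the weak Minty inequality.

We keep their assumptions: a closed convex subset of $\mathbb R^n$ and an upper semicontinuous operator with nonempty convex compact values. We show that all operators which violate the strong inequality no more than a given one have only monotone trajectories if and only if an integral of Osgood type diverges along every section of bounded variation of the squared distance. This identifies the sets on which the inequality may be dropped. For an individual operator we give necessary and sufficient conditions, in the form of relaxed Minty inequalities, for the monotonicity of all trajectories and for their strict monotonicity away from the reference point. As an application, for the unconstrained gradient inclusion of a locally Lipschitz function whose Laplacian is a measure, all trajectories are monotone exactly when the strong Minty inequality holds.

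*Key words and phrases:* Minty variational inequalities, projected differential inclusions, monotone trajectories, Osgood condition, exceptional sets.

*Mathematics Subject Classification.* 34A60, 34D20, 47J20, 49J52.

## 1. INTRODUCTION

Variational inequalities describe both the rest points of a projected dynamical system and the motion around them. The Stampacchia inequality characterizes the equilibria [13], and the Minty inequality gives their stability [19]. Crespi and Rocca [10] carried this over to upper semicontinuous set-valued operators, for which the Minty inequality has a strong and a weak form. They proved that the strong form at $x^*$ makes every trajectory monotone, meaning that its distance from $x^*$ does not increase, and that the strict strong form gives convergence to $x^*$. From the existence of monotone trajectories they recovered the weak form. The monotonicity of all trajectories thus lies between two different inequalities.

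The same gap occurs in Lyapunov theory. The infinitesimal characterizations known to us, of strong invariance and of functions that do not increase along any solution, require more than upper semicontinuity. They assume a Lipschitz condition [8], a one-sided Lipschitz condition [12], or at least lower semicontinuity [17, 18]. Under additional regularity the decrease inequality can be checked on a dense set [11]. For upper semicontinuous maps there are sufficient tests which first discard velocities that no solution can use [2, 15]. For a smooth Lyapunov function, these tests still require the pointwise inequality almost everywhere.

This paper closes the gap in two ways, with no assumption on the operator beyond those of [10]. First, we find the weakest condition on the size of the violation of the Minty inequality that guarantees monotonicity (Theorem 3.1). The condition can hold when the inequality fails almost everywhere. It also gives a geometric description of the sets on which the inequality may be ignored (Corollary 3.2). Second, since a particular operator may have monotone trajectories for reasons that the size of the violation does not reflect, we give a necessary and sufficient condition for each individual operator (Theorem 3.6). We do the same for strict monotonicity, which implies convergence (Proposition 3.7).

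Section 2 collects the definitions and the known results that we use. The main results are in Section 3, together with examples showing their scope. Section 4 treats generalized gradient inclusions.

## 2. PRELIMINARIES

We write $B$ for the closed unit ball of $\mathbb R^n$. For a closed convex set $K$ and $y\in K$, the normal cone is
$$N(K,y)=\{\nu:\langle \nu,z-y\rangle\le 0\ \ \forall z\in K\},$$
and the tangent cone $T(K,y)$ is its negative polar. Unless we say otherwise, the data satisfy the following conditions:

i) $K\subseteq\mathbb R^n$ is closed and convex, and $x^*\in K$;

ii) $F:K\to 2^{\mathbb R^n}$ is *admissible*, that is, upper semicontinuous (u.s.c.) with nonempty convex compact values;

iii) $V:\mathbb R^n\to\mathbb R$ is of class $C^1$, and $-\nabla V(y)\in T(K,y)$ for all $y\in K$.

A map is admissible exactly when it is locally bounded and has nonempty convex values and a closed graph. The main instance of iii) is the function used in [10],
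$$\tilde V_{x^*}(y)=\tfrac12\|y-x^*\|^2 .$$
When $K=\mathbb R^n$, every $C^1$ function satisfies iii).

### 2.1. Differential Inclusions.

**Definition 2.1.** A *trajectory* of $DVI(F,K)$ is a locally absolutely continuous function $x$ from a nondegenerate interval into $K$ such that
$$x'(t)\in -F(x(t))-N(K,x(t))\quad\text{for a.a. } t .$$
It is *monotone* (*strictly monotone*) with respect to $V$ when $V\circ x$ is nonincreasing (strictly decreasing). An *equilibrium* is the value of a constant trajectory.

Two elementary facts will be used. If $x$ takes values in $K$ and is differentiable at an interior time $t$, then
$$\langle \nu,x'(t)\rangle=0\qquad\forall \nu\in N(K,x(t)),\tag{2.1}$$
because $\langle\nu,x(\cdot)\rangle$ has a maximum at $t$. Next, let $x$ be a trajectory, and write $x'(t)=-\xi(t)-\nu(t)$ with $\xi(t)\in F(x(t))$ and $\nu(t)\in N(K,x(t))$. If $W$ is $C^1$ and $-\nabla W(x(t))\in T(K,x(t))$ for all $t$, then
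$$\frac{d}{dt}W(x(t))\le-\langle \xi(t),\nabla W(x(t))\rangle\quad\text{for a.a. }t.\tag{2.2}$$

We also need the standard existence and convergence theorems.

**Theorem 2.1** ([1, Sections 5.6 and 1.4]).

a) *Every point of $K$ is the initial point of a trajectory of $DVI(F,K)$.*

b) *Let $Q\subseteq\mathbb R^n$ be compact, and let $G:Q\to2^{\mathbb R^n}$ have nonempty convex values and a compact graph. Let the Lipschitz functions $p_k:[0,T]\to\mathbb R^n$ converge uniformly to $x$. Suppose that, for a.a. $t$, the pair $(p_k(t),p_k'(t))$ is within distance $\delta_k$ of the graph of $G$, where $\delta_k\to0$. Then $x$ is Lipschitz, takes values in $Q$, and satisfies $x'(t)\in G(x(t))$ a.e.*

Part a) follows from the compact case (see also [10, Theorem 2.6]) by intersecting $K$ with a closed ball centered at the initial point.

### 2.2. Variational Inequalities.

**Definition 2.2.** The point $x^*$ solves the *strong Minty variational inequality* $SMVI(F,K)$ when
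$$\langle \xi,y-x^*\rangle\ge0\qquad\forall y\in K,\ \forall\xi\in F(y).$$
The solution is *strict* when the inequality is strict for $y\ne x^*$. The point $x^*$ solves the *weak* inequality $WMVI(F,K)$ when, for each $y\in K$, the inequality holds for at least one $\xi\in F(y)$.

In the next statement and in Remark 2.3, monotonicity refers to $\tilde V_{x^*}$.

**Theorem 2.2** ([10, Theorems 3.1 and 3.3, Proposition 3.4]).

i) *If $x^*$ solves $SMVI(F,K)$, all trajectories of $DVI(F,K)$ are monotone.*

ii) *If $x^*$ is an equilibrium and a monotone trajectory starts from each point of $K$, then $x^*$ solves $WMVI(F,K)$.*

iii) *A strict solution $x^*$ of $SMVI(F,K)$ is the only equilibrium. Every trajectory on $[0,+\infty)$ converges to it, and is strictly monotone as long as it differs from $x^*$.*

**Remark 2.3.** Part ii) is easily reversed. If $x^*$ solves $WMVI(F,K)$, the map $y\mapsto\{\xi\in F(y):\langle\xi,y-x^*\rangle\ge0\}$ is admissible. Its trajectories exist by Theorem 2.1 and are monotone by part i). What remains is to decide when *all* trajectories are monotone.

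We measure the violation of the strong inequality as follows.

**Definition 2.3.** The *Minty defect* of $F$ with respect to $V$ is
$$h_F(y)=\max\Big\{0,\ \max_{\xi\in F(y)}\langle-\xi,\nabla V(y)\rangle\Big\},\qquad y\in K.$$

The function $h_F$ is u.s.c. For $V=\tilde V_{x^*}$, it vanishes identically if and only if $x^*$ solves $SMVI(F,K)$.

**Definition 2.4.** A *section* of $V$ is a function $\gamma:[a,b]\to K$ of bounded variation, with $a<b$, such that $V(\gamma(r))=r$ for all $r\in[a,b]$. A section need not be continuous.

Finally, we set
$$R(y)=\{g\in B:\langle g,\nabla V(y)\rangle=0\},\qquad \hat F(y)=\operatorname{conv}\big(F(y)\cup R(y)\big).$$
Passing from $F$ to $\hat F$ allows the state to slide along the level sets of $V$. The map $\hat F$ is admissible, and $h_{\hat F}=h_F$.

## 3. MINTY TYPE CONDITIONS AND MONOTONICITY OF TRAJECTORIES

The first theorem replaces the hypothesis $h_F\equiv0$ of Theorem 2.2 i) by the weakest possible hypothesis on $h_F$. We use the convention $1/0=+\infty$.

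**Theorem 3.1.** *The following statements are equivalent.*

i) *Every section $\gamma:[a,b]\to K$ of $V$ satisfies*
$$\int_a^b\frac{dr}{h_F(\gamma(r))}=+\infty.\tag{3.1}$$

ii) *For every admissible map $H$ with $h_H\le h_F$, and in particular for $H=F$, all trajectories of $DVI(H,K)$ are monotone with respect to $V$.*

iii) *All trajectories of $DVI(\hat F,K)$ are monotone with respect to $V$.*

The integral of a reciprocal speed goes back to Osgood's uniqueness criterion; for discontinuous scalar equations see Binding [4]. Step 2 below adapts the graph completion of functions of bounded variation [5], with the jumps filled inside the level sets of $V$ in $K$.

*Proof.* i) ⇒ ii). Let $x$ be a trajectory of $DVI(H,K)$ and put $u=V\circ x$. Suppose that $a=u(t_0)<b=u(t_1)$ for some $t_0<t_1$. For $r\in[a,b]$ let
$$\tau(r)=\min\{t\in[t_0,t_1]:u(t)=r\}.$$
The function $\tau$ is increasing and $x$ has bounded variation on $[t_0,t_1]$. Hence $\gamma=x\circ\tau$ is a section.

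By (2.2), $u'(t)$ exists and $u'(t)\le h_F(x(t))$ for all $t$ outside a null set $\mathcal N\subseteq[t_0,t_1]$, in which we include $t_0$ and $t_1$. Since $u$ is absolutely continuous, $u(\mathcal N)$ is null. Thus, for a.a. $r$, the function $\tau$ is differentiable at $r$ and $\tau(r)\notin\mathcal N$. Differentiating $u(\tau(r))=r$ at such a point gives
$$1=u'(\tau(r))\,\tau'(r)\le h_F(\gamma(r))\,\tau'(r).$$
The integral in (3.1) is therefore at most $\int_a^b\tau'(r)\,dr\le t_1-t_0$. This contradicts i).

ii) ⇒ iii). Take $H=\hat F$.

iii) ⇒ i). Let $\gamma$ be a section for which the integral in (3.1) is finite. We construct a trajectory of $DVI(\hat F,K)$ along which $V$ increases.

*Step 1: a Lipschitz retraction onto the level sets.* Choose $r_0\in(a,b)$ at which $\gamma$ is differentiable, and put $y_0=\gamma(r_0)$. Then $\langle\nabla V(y_0),\gamma'(r_0)\rangle=1$. For small $d>0$ the points $z_\pm=\gamma(r_0\pm d)$ of $K$ therefore satisfy
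$$\langle\nabla V(y_0),z_+-y_0\rangle>0>\langle\nabla V(y_0),z_--y_0\rangle .$$
For $y\in K$ and $|\alpha|\le1$ define
$$P(y,\alpha)=y+\alpha^+(z_+-y)+\alpha^-(z_--y)\in K,$$
where $\alpha^\pm=\max\{\pm\alpha,0\}$. By continuity of $\nabla V$, there are $c>0$, $\alpha_0\in(0,1]$ and a closed ball $U$ centered at $y_0$ such that
$$\frac{\partial}{\partial\alpha}V(P(y,\alpha))\ge c\qquad\text{for }y\in K\cap U,\ 0<|\alpha|\le\alpha_0 .$$
Shrink $U$ so that the oscillation of $V$ on $U$ is at most $c\alpha_0$. For $y\in K\cap U$ and $r\in V(U)$, there is then a unique $\alpha(y,r)\in[-\alpha_0,\alpha_0]$ with $V(P(y,\alpha(y,r)))=r$. If $\ell$ is a Lipschitz constant of $V\circ P$ on $(K\cap U)\times[-\alpha_0,\alpha_0]$, we have
$$c\,|\alpha(y,r)-\alpha(\bar y,\bar r)|\le|r-\bar r|+\ell\|y-\bar y\| .$$
So the map $\Pi(y,r)=P(y,\alpha(y,r))$ takes values in a compact subset of $K$, and for some $C>0$ it satisfies
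$$V(\Pi(y,r))=r,\qquad \Pi(y,V(y))=y,$$
$$\|\Pi(y,r)-\Pi(\bar y,\bar r)\|\le C\big(\|y-\bar y\|+|r-\bar r|\big).$$
Let $M$ bound the norms of the elements of $F$ on the range of $\Pi$. Since $\gamma$ is continuous at $r_0$, we may shorten $[a,b]$ and assume that $\gamma([a,b])\subseteq U$.

*Step 2: construction of the curve.* Put $A=C+M+1$ and
$$s(r)=A\left(r-a+\operatorname{Var}(\gamma;[a,r])+\int_a^r\frac{dq}{h_F(\gamma(q))}\right),\qquad S=s(b).$$
The function $s$ is finite and strictly increasing. On $J=s([a,b])$ define $p$ and $\rho$ by $p(s(r))=\gamma(r)$ and $\rho(s(r))=r$. For $t,\bar t\in J$ we have
$$\|p(t)-p(\bar t)\|+|\rho(t)-\rho(\bar t)|\le|t-\bar t|/A .$$
Extend $(p,\rho)$ by continuity to $\operatorname{cl}J$, and affinely to each component of $[0,S]\setminus\operatorname{cl}J$. The inequality then holds on all of $[0,S]$. Moreover, $p$ takes values in the closed convex set $K\cap U$, and $\rho$ is nondecreasing from $a$ to $b$. The curve
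$$x(t)=\Pi(p(t),\rho(t)),\qquad t\in[0,S],$$
lies in $K$ and is Lipschitz with constant $C/A$. It satisfies $V(x(t))=\rho(t)$ and $x(s(r))=\gamma(r)$.

*Step 3: the rate of increase of $V$.* Let $x$, and hence $\rho$, be differentiable at $t\in(0,S)$. We claim that
$$0\le\rho'(t)\le h_F(x(t))/A.\tag{3.2}$$
Fix $\kappa>h_F(x(t))$. By upper semicontinuity, $h_F\circ x\le\kappa$ on $[t,\bar t]$ when $\bar t>t$ is close to $t$. If $\rho(t)<q<\rho(\bar t)$, then $t<s(q)<\bar t$, and so $h_F(\gamma(q))=h_F(x(s(q)))\le\kappa$. Consequently, whenever $\rho(t)<q_1<q_2<\rho(\bar t)$,
$$\bar t-t\ge s(q_2)-s(q_1)\ge A(q_2-q_1)/\kappa .$$
It follows that $\rho(\bar t)-\rho(t)\le\kappa(\bar t-t)/A$. Letting $\bar t\downarrow t$ and then $\kappa\downarrow h_F(x(t))$ proves (3.2).

*Step 4: the curve is a trajectory.* At the same time $t$, (3.2) provides $\xi\in F(x(t))$ and $\lambda\in[0,1/A]$ with
$$\lambda\langle-\xi,\nabla V(x(t))\rangle=\rho'(t).$$
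Indeed, we take $\lambda=0$ if $\rho'(t)=0$, and otherwise we choose $\xi$ attaining $h_F(x(t))$. The vector $g=-x'(t)-\lambda\xi$ is orthogonal to $\nabla V(x(t))$, and
$$\|g\|\le (C+M)/A=1-1/A\le1-\lambda .$$
Hence $g\in(1-\lambda)R(x(t))$ and $-x'(t)\in\hat F(x(t))$. Thus $x$ is a trajectory of $DVI(\hat F,K)$ with $V(x(0))=a<b=V(x(S))$, and iii) fails. □

We can now describe the sets on which the Minty inequality may be dropped. No regularity of the set is assumed.

**Corollary 3.2.** *For $E\subseteq K$ the following statements are equivalent.*

i) *Whenever $F$ is admissible and $\langle\xi,\nabla V(y)\rangle\ge0$ for all $y\in K\setminus E$ and $\xi\in F(y)$, all trajectories of $DVI(F,K)$ are monotone with respect to $V$.*

ii) *No section $\gamma$ of $V$ satisfies $\gamma(r)\in E$ for a.a. $r$.*

*Proof.* Assume ii), and let $F$ be as in i). If the integral in (3.1) were finite, we would have $h_F(\gamma(r))>0$, and hence $\gamma(r)\in E$, for a.a. $r$. So (3.1) holds for every section, and Theorem 3.1 gives i).

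Now let $\gamma:[a,b]\to K$ be a section lying in $E$ a.e. At a point of differentiability of $\gamma$ we have $\nabla V(\gamma(r))\neq 0$. Restricting $\gamma$ to a short interval around such a point, we may assume that $\|\nabla V(\gamma(r))\|^2\ge c>0$ on $[a,b]$.

The discontinuities of $\gamma$ are countable. Hence there are compact sets $C_1\subseteq C_2\subseteq\dots$, consisting of continuity points $r$ with $\gamma(r)\in E$, such that $[a,b]\setminus C_k$ has measure at most $2^{-k}$. Put $\varphi(y)=1/k$ if $k$ is the least index with $y\in\gamma(C_k)$, and $\varphi(y)=0$ if there is no such index. The sets $\gamma(C_k)$ are compact, so $\varphi$ is u.s.c. Therefore
$$F(y)=\{-\lambda\nabla V(y):0\le\lambda\le\varphi(y)\}$$
is admissible. Its defect $h_F=\varphi\|\nabla V\|^2$ vanishes outside $E$, and
$$\int_a^b\frac{dr}{h_F(\gamma(r))}\le\frac1c\Big(b-a+\sum_{k\ge1}(k+1)2^{-k}\Big)<+\infty .$$
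By Theorem 3.1, $DVI(\hat F,K)$ has a trajectory that is not monotone. Since $h_{\hat F}=0$ outside $E$, i) fails. □

**Remark 3.3.** Condition ii) holds if there is no interval of which $V(E)$ contains almost every point. This case is analogous to Zygmund's lemma on Dini derivatives [20].

Condition ii) also holds if $E$ is *purely unrectifiable*, that is, if $E$ meets every Lipschitz curve in a set of zero one-dimensional Hausdorff measure $\mathcal H^1$. Indeed, the range of a section $\gamma$ lies on a Lipschitz curve, obtained by filling its jumps with segments. The locally Lipschitz function $V$ maps $\mathcal H^1$-null sets to null sets, so $\{r:\gamma(r)\in E\}$ is null.

Condition (3.1) is not necessary for the monotonicity of the trajectories of $F$ alone (Example 3.3). An exact condition for a single operator requires two lemmas. The first replaces the normal cone by the set $N_1(y)$ of its unit vectors, which may be empty.

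**Lemma 3.4.** *Suppose that $z+cB\subseteq K$ with $c>0$, and let $Q\subseteq K$ be nonempty and compact. Then*
$$\langle\nu,y-z\rangle\ge c\qquad\forall y\in K,\ \forall\nu\in N_1(y),\tag{3.3}$$
*and the map*
$$G(y)=-\operatorname{conv}\big(F(y)\cup N_1(y)\big),\qquad y\in Q,\tag{3.4}$$
*has nonempty convex values and a compact graph. Every Lipschitz solution $x:[0,T]\to Q$ of $x'\in G(x)$ becomes a trajectory of $DVI(F,K)$ after an increasing bi-Lipschitz change of time.*

*Proof.* Inequality (3.3) follows from $\langle\nu,z+c\nu-y\rangle\le0$. The graphs of $F$ and $N_1$ over $Q$ are compact, and by Carathéodory's theorem so is that of $G$. Let $M$ and $D$ bound $\|\xi\|$ and $\|y-z\|$ for $y\in Q$ and $\xi\in F(y)$.

Each $v\in G(y)$ can be written as $v=-\lambda\xi-w$, with $\lambda\in[0,1]$, $\xi\in F(y)$ and $w\in(1-\lambda)\operatorname{conv}N_1(y)$. Here $w=0$ is understood when $\lambda=1$. The triples $(y,v,\lambda)$ that arise in this way form a compact set. Hence the largest possible $\lambda$ is an u.s.c. function of $(y,v)$, and its value $\lambda(t)$ at $(x(t),x'(t))$ is measurable in $t$.

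For a.a. $t$, (2.1) gives $\langle w,\lambda\xi+w\rangle=0$, so that $\|w\|\le\lambda M$. By (3.3),
$$(1-\lambda)c\le\langle w,x(t)-z\rangle\le\lambda MD .$$
Thus $c/(c+MD)\le\lambda(t)\le1$ a.e., and $\theta(t)=\int_0^t\lambda(u)\,du$ is bi-Lipschitz. For a.a. $t$, the derivative of $x\circ\theta^{-1}$ at $\theta(t)$ is $-\xi-w/\lambda$, which belongs to $-F(x(t))-N(K,x(t))$. □

The second lemma uses a known method: take a value function for an enlarged inclusion and mollify it, as in the converse Lyapunov theorem of Clarke, Ledyaev and Stern [7]. It is also closely related to Vinter's duality between trajectories and smooth verification functions [22]. We prove the form that we need.

**Lemma 3.5.** *Let $Q$ and $G$ be as in Theorem 2.1 b), let $V:\mathbb R^n\to\mathbb R$ be any continuous function, and let $\sigma\ge0$ and $\beta\in\mathbb R$. Suppose that, for every $T>0$, every Lipschitz solution $x:[0,T]\to Q$ of $x'\in G(x)$ satisfies*
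$$V(x(T))-V(x(0))\le\sigma+\beta T .$$
*Then for each $\eta>0$ there is a polynomial $W$ such that*
$$|W(y)-V(y)|\le\sigma+3\eta,\qquad\langle v,\nabla W(y)\rangle\le\beta+2\eta\qquad\forall y\in Q,\ \forall v\in G(y).$$

*Proof.* By a *$\delta$-path* we mean a continuous function $p:[0,T]\to\mathbb R^n$ with finitely many affine pieces and the following property. For each piece there is $z\in Q$ such that the velocity belongs to $G(z)$ and the closed piece lies in the open ball of center $z$ and radius $\delta$. Any point of $\mathbb R^n$ counts as a $\delta$-path with $T=0$. Restrictions, concatenations and sufficiently small translates of $\delta$-paths are again $\delta$-paths.

Fix $T_0$ with $\eta T_0\ge\sigma+\eta$. We claim that, for some $\delta>0$, all $\delta$-paths with $T\le T_0$ satisfy
$$V(p(T))-V(p(0))\le\sigma+\eta+\beta T.\tag{3.5}$$
Otherwise there are $(1/k)$-paths $p_k$ violating (3.5), with durations $T_k\in(0,T_0]$. They are uniformly bounded and uniformly Lipschitz. Passing to a subsequence, we have $T_k\to T$, and $T>0$ because $V$ is uniformly continuous on bounded sets. Rescale the paths linearly to $[0,T]$. By the Arzelà–Ascoli theorem and Theorem 2.1 b), a further subsequence converges uniformly to a solution $x$ in $Q$ with $V(x(T))-V(x(0))\ge\sigma+\eta+\beta T$. This contradicts the hypothesis and proves the claim.

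Fix such a $\delta$. Any $\delta$-path can be cut into $j\ge0$ parts of duration $T_0$ and one shorter part. By (3.5),
$$V(p(T))-V(p(0))-(\beta+\eta)T\le j(\sigma+\eta-\eta T_0)+\sigma+\eta\le\sigma+\eta .$$
Therefore the function
$$\Phi(y)=\sup\{V(p(T))-(\beta+\eta)T:\ p\text{ is a }\delta\text{-path on }[0,T],\ p(0)=y\}$$
satisfies $V\le\Phi\le V+\sigma+\eta$ on $\mathbb R^n$. Translating paths shows that $\Phi$ is lower semicontinuous, and hence measurable.

Let $y\in Q$, $v\in G(y)$ and $\|w\|\le\delta/2$, and let $t>0$ satisfy $t\|v\|<\delta/2$. The segment from $y+w$ to $y+w+tv$, run with velocity $v$, is a $\delta$-path. By concatenation,
$$\Phi(y+w+tv)\le\Phi(y+w)+(\beta+\eta)t.\tag{3.6}$$
Put $W_0(y)=\int\Phi(y+w)\psi(w)\,dw$, where $\psi$ is a smooth probability density supported in $(\delta/2)B$. If the support is close enough to $0$, then $|W_0-V|\le\sigma+2\eta$ on $Q$. Integrating (3.6) against $\psi$, dividing by $t$ and letting $t\downarrow0$, we get $\langle v,\nabla W_0(y)\rangle\le\beta+\eta$. Since $G$ is bounded, it now suffices to approximate $W_0$ by a polynomial in the $C^1$ norm on a ball containing $Q$. □

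**Theorem 3.6.** *Let $V:\mathbb R^n\to\mathbb R$ be any continuous function. The following statements are equivalent.*

i) *All trajectories of $DVI(F,K)$ are monotone with respect to $V$.*

ii) *For every compact set $Q\subseteq K$ and every $\varepsilon>0$ there is a polynomial $W$ such that, for all $y\in Q$,*
$$|W(y)-V(y)|\le\varepsilon,\qquad-\nabla W(y)\in T(K,y),$$
$$\langle\xi,\nabla W(y)\rangle\ge-\varepsilon\qquad\forall\xi\in F(y).\tag{3.7}$$

For $V=\tilde V_{x^*}$, the strong Minty inequality is the case in which $W=\tilde V_{x^*}$ works for all $Q$ and $\varepsilon$.

*Proof.* ii) ⇒ i). Let $x$ be a trajectory, let $s<t$, and take $Q=x([s,t])$. By (2.2) and (3.7),
$$V(x(t))-V(x(s))\le2\varepsilon+\varepsilon(t-s).$$
Now let $\varepsilon\to0$.

i) ⇒ ii). We first reduce to the case $\operatorname{int}K\ne\emptyset$. After a translation, $0\in K$. Let $L$ be the linear span of $K$ and $\pi_L$ the orthogonal projection onto it. If $L=\{0\}$, a constant $W$ suffices. Otherwise, note that $N(K,y)=(N(K,y)\cap L)+L^\perp$ and that the velocities of trajectories lie in $L$. So $DVI(F,K)$ has the same trajectories as the problem $DVI(\pi_LF,K)$ posed in $L$. If $W$ satisfies ii) for the latter problem, then $W\circ\pi_L$ satisfies it for the former.

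Assume then that $z+cB\subseteq K$, and let $G$, $M$ and $D$ be as in Lemma 3.4 and its proof. By that lemma and i), Lemma 3.5 applies with $\sigma=\beta=0$. It gives a polynomial $W_1$ such that, for $y\in Q$, $\xi\in F(y)$ and $\nu\in N_1(y)$,
$$|W_1(y)-V(y)|\le3\eta,\qquad\langle\xi,\nabla W_1(y)\rangle\ge-2\eta,\qquad\langle\nu,\nabla W_1(y)\rangle\ge-2\eta .$$
Put $W(y)=W_1(y)+(\eta/c)\|y-z\|^2$. By (3.3), $\langle\nu,\nabla W(y)\rangle\ge0$ for all $\nu\in N_1(y)$, which means that $-\nabla W(y)\in T(K,y)$. Moreover,
$$|W(y)-V(y)|\le\eta(3+D^2/c),\qquad\langle\xi,\nabla W(y)\rangle\ge-2\eta(1+MD/c).$$
Taking $\eta$ small gives ii). □

The hypothesis of Theorem 2.2 iii) has an exact replacement of the same kind.

**Proposition 3.7.** *Let $V=\tilde V_{x^*}$. The following statements are equivalent.*

i) *Every trajectory of $DVI(F,K)$ that does not pass through $x^*$ is strictly monotone.*

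ii) *For every compact set $Q\subseteq K\setminus\{x^*\}$ and every $\varepsilon>0$ there are $m>0$ and a polynomial $W$ such that, for all $y\in Q$ and $\xi\in F(y)$,*
$$|W(y)-V(y)|\le\varepsilon m,\qquad-\nabla W(y)\in T(K,y),\qquad\langle\xi,\nabla W(y)\rangle\ge m .$$

*When they hold, all trajectories are monotone, $x^*$ is the only equilibrium, and every trajectory on $[0,+\infty)$ converges to $x^*$.*

*Proof.* Assume ii). If a trajectory stays in $Q$ during $[s,t]$, then (2.2) gives
$$V(x(t))-V(x(s))\le m\big(2\varepsilon-(t-s)\big).\tag{3.8}$$
Choosing $Q=x([s,t])$ and $\varepsilon<(t-s)/2$ proves i).

Assume i). As in the proof of Theorem 3.6, we may suppose that $\operatorname{int}K\neq\emptyset$. Let $G$ be the map (3.4) and put $\tau=\varepsilon/4$. By Lemma 3.4, all solutions of $x'\in G(x)$ in $Q$ are strictly monotone. By the Arzelà–Ascoli theorem and Theorem 2.1 b), those defined on $[0,\tau]$ form a compact set, possibly empty, in the uniform norm. Hence there is $m>0$ such that $V$ drops by at least $2m\tau$ along each of them. For a solution on $[0,T]$ it follows that
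$$V(x(T))-V(x(0))\le-2m\tau\lfloor T/\tau\rfloor\le2m\tau-2mT .$$
Apply Lemma 3.5 with $\sigma=\varepsilon m/2$, $\beta=-2m$ and $\eta=m\min\{1/2,\varepsilon/6\}$. We obtain $|W-V|\le\varepsilon m$ on $Q$, and $\langle w,\nabla W(y)\rangle\ge m$ for all $y\in Q$ and $w\in F(y)\cup N_1(y)$. This is ii).

Now suppose that both statements hold. A trajectory cannot leave $x^*$, since it would then have a piece that avoids $x^*$ and is not monotone. So all trajectories are monotone. A trajectory starting at $x^*$ exists and is constant, so $x^*$ is an equilibrium, and i) excludes any other.

Finally, if a monotone trajectory on $[0,+\infty)$ did not converge to $x^*$, it would stay in a compact set $Q\subseteq K\setminus\{x^*\}$. Then (3.8) would give $V(x(t))\to-\infty$, which is impossible. □

**Corollary 3.8.** *Let*
$$Z=\{y\in K\setminus\{x^*\}:\langle\xi,y-x^*\rangle\le0\text{ for some }\xi\in F(y)\}.$$
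*If $Z$ is purely unrectifiable and contains no equilibrium, then all the statements of Proposition 3.7 hold.*

Theorem 2.2 iii) is the case $Z=\emptyset$.

*Proof.* By Corollary 3.2 and Remark 3.3, all trajectories are monotone with respect to $\tilde V_{x^*}$. Suppose that $\tilde V_{x^*}\circ x$ is a positive constant on a nondegenerate compact interval $I$. By (2.2), $x(t)\in Z$ for a.a. $t\in I$. Since $Z$ is closed in $K\setminus\{x^*\}$, the whole rectifiable curve $x(I)$ lies in $Z$. Hence $\mathcal H^1(x(I))=0$, and the connected set $x(I)$ is a single point. That point is an equilibrium in $Z$, a contradiction. So condition i) of Proposition 3.7 holds. □

In the following examples $x^*=0$ and $V=\tilde V_0$.

**Example 3.1.** Let $K=\mathbb R^2$. Given $\theta:[1,2]\to[0,1]$, let $E$ be the closure of the range of
$$\Gamma(r)=\sqrt{2r}\,(\cos\theta(r),\sin\theta(r)).$$

a) Let $\theta$ be continuous and nowhere differentiable. A section lying in $E$ a.e. would agree a.e. with $\Gamma$ on an interval. The continuous function $\Gamma$ would then have bounded variation there, which is impossible. By Corollary 3.2, the Minty inequality may be violated arbitrarily on $E$, although $E$ is an arc joining the levels $V=1$ and $V=2$. A scalar comparison based on the largest defect on each level set cannot detect this.

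b) Let $\theta$ be increasing, with a jump at every rational point of $(1,2)$. Then $\Gamma$ is a section. So some admissible map satisfies the Minty inequality outside $E$ and has a trajectory that is not monotone.

In this case $E$ is totally disconnected. It has finitely many points on each circle about $0$, and two of its points on different circles are separated by a ray through the gap of an intermediate jump. Hence no continuous section lies in the closed set $E$ a.e. Theorem 3.1 and Corollary 3.2 would therefore be false if only continuous sections were tested.

**Example 3.2.** Let $(q_k)_{k\ge1}$ enumerate the positive rationals, and put
$$\omega(r)=\min\Big\{1,\ \inf_k2^k|r-q_k|\Big\},\qquad r\ge0.$$
The function $\omega$ is u.s.c. For $0<\delta<1$ the set $\{\omega<\delta\}$ has measure at most $2\delta$, so $\omega>0$ a.e. On $K=\mathbb R^n$ consider the admissible map
$$F(y)=\{\lambda y:-\omega(V(y))\le\lambda\le1\}.$$
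The strong Minty inequality fails at almost every $y$. Along any section, however,
$$h_F(\gamma(r))=2r\,\omega(r)\le2^{k+1}r\,|r-q_k|\qquad\forall k .$$
Every interval $(a,b)\subseteq(0,+\infty)$ contains some $q_k$. So (3.1) holds, and all trajectories are monotone.

The tests of [2, 15], applied to $V$, do not give this conclusion. They reduce $F$ by means of at most countably many regular locally Lipschitz functions. The generalized gradients of these functions are singletons a.e. [6, Proposition 2.3.6], so the reduction leaves $F(y)$ unchanged for a.a. $y$.

The example also shows that $-\varepsilon$ cannot be replaced by $0$ in (3.7). With $Q=B$, that inequality would force $\langle y,\nabla W(y)\rangle=0$ a.e. in $B$. Then $W$ would be constant on $B$ and could not approximate $V$. Related obstructions to smoothing Lyapunov functions appear in [3, 14].

**Example 3.3.** Let $K=\mathbb R^2$, let $\chi$ be the characteristic function of $E=[1,2]\times\{0\}$, and put
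$$F(y)=\{(-y_2,y_1)-\lambda y:0\le\lambda\le\chi(y)\}.$$
Condition (3.1) fails for the section that runs along $E$. Away from the origin, however, every trajectory has angular velocity $-1$, so it meets $E$ only at isolated times. Its norm is therefore constant, and all trajectories are monotone. Thus $\hat F$ cannot be replaced by $F$ in Theorem 3.1 iii).

## 4. AN APPLICATION: THE CONVERSE FOR GENERALIZED GRADIENT INCLUSIONS

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Its Clarke generalized gradient $\partial_Cf$ is an admissible map, and it contains $\nabla f(y)$ whenever this gradient exists. For any null set $\mathcal N$ containing the points where $f$ is not differentiable, one has [6, Theorem 2.5.1]
$$\partial_Cf(y)=\operatorname{conv}\{\lim\nabla f(y_k):y_k\to y,\ y_k\notin\mathcal N\}.\tag{4.1}$$

We consider $DVI(\partial_Cf,K)$ when the distributional Laplacian $\Delta f$ is a locally finite signed measure. This is the case for differences of convex functions and, more generally, for differences of subharmonic functions. Under this hypothesis the relaxed inequality (3.7) passes to the limit. The hypothesis is suggested by Smirnov's decomposition of fields with measure divergence into curves [21], although the proof does not use that result.

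**Proposition 4.1.** *Suppose that $\Omega=\operatorname{int}K$ is nonempty and that $\Delta f$ is a locally finite signed measure on $\Omega$. If all trajectories of $DVI(\partial_Cf,K)$ are monotone with respect to $\tilde V_{x^*}$, then*
$$\langle\xi,y-x^*\rangle\ge0\qquad\forall y\in\Omega,\ \forall\xi\in\partial_Cf(y).$$

*Proof.* Let $\psi\ge0$ be a smooth function with compact support $Q\subseteq\Omega$. Let $W_k$ be given by Theorem 3.6 for this $Q$ and $\varepsilon=1/k$. Then
$$\int\psi\,\langle\nabla f,\nabla W_k\rangle\,dy\ge-\frac1k\int\psi\,dy .$$
The distribution
$$\mu=\operatorname{div}(\psi\nabla f)=\psi\,\Delta f+\langle\nabla\psi,\nabla f\rangle$$
is a finite signed measure supported in $Q$. For every smooth $W$ we have
$$\int\psi\,\langle\nabla f,\nabla W\rangle\,dy=-\int W\,d\mu .$$
Since $W_k\to\tilde V_{x^*}$ uniformly on $Q$, it follows that
$$\int\psi(y)\,\langle\nabla f(y),y-x^*\rangle\,dy\ge0 .$$
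As $\psi$ is arbitrary, $\langle\nabla f(y),y-x^*\rangle\ge0$ for a.a. $y\in\Omega$. Formula (4.1) gives the conclusion. □

**Corollary 4.2.** *Let $K=\mathbb R^n$, and suppose that $\Delta f$ is a locally finite signed measure. The following statements are equivalent.*

i) *All solutions of $x'\in-\partial_Cf(x)$ are monotone with respect to $\tilde V_{x^*}$.*

ii) *The point $x^*$ solves $SMVI(\partial_Cf,\mathbb R^n)$.*

iii) *The function $f$ is nondecreasing along every ray issuing from $x^*$.*

*Proof.* Proposition 4.1 gives i) ⇒ ii), and Theorem 2.2 gives the converse.

The equivalence of ii) and iii) is of a known type (see [9, 16]), and the argument is short. Under ii), Lebourg's mean value theorem [6, Theorem 2.3.7], applied on a ray, gives iii). Under iii), $\langle\nabla f(y),y-x^*\rangle\ge0$ wherever the gradient exists, and (4.1) gives ii). □

**Example 4.1.** The hypothesis on $\Delta f$ cannot be omitted. Take $V$, $\omega$ and $F$ from Example 3.2. Choose a measurable set $\Sigma\subseteq[0,+\infty)$ such that both $\Sigma$ and its complement have positive measure in every subinterval. Let $g$ be Lipschitz, with $g'=1$ a.e. on $\Sigma$ and $g'=-\omega$ a.e. outside $\Sigma$, and put $f=g\circ V$.

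Then $\nabla f(y)\in F(y)$ for a.a. $y$, so $\partial_Cf(y)\subseteq F(y)$ for all $y$ by (4.1). Hence all solutions of $x'\in-\partial_Cf(x)$ are monotone with respect to $\tilde V_0$. But $g'$ takes both signs on sets of positive measure in every interval. So $f$ is not monotone on any segment of a ray issuing from the origin.
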